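# Tight Margin Bounds for Boosting with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization of Q-ensembles, the domain-weighted combinations that Cortes, Mohri, Storcheus and Suresh (2021) proposed for boosting with $p$ source domains. We show that their margin bound needs a correction and that, once corrected, it loses polynomial factors in $p$. We prove a new bound that allows one margin per domain and controls the sum of the squared generalization gaps of all sources by a single effective dimension. For balanced ensembles, it lowers the sample size per source by a factor of $p$ for the worst target mixture and by a factor of $p^2$ for near-uniform mixtures. It also gives fast rates when the margin loss is small. We further prove lower bounds that match it up to universal constants, for every target mixture.

## 1 Motivation

Margin theory explains the accuracy of an ensemble by the confidence of its vote on the training sample (Schapire et al., 1998; Koltchinskii and Panchenko, 2002). With one source of data, tight bounds are now available (Larsen and Schalburg, 2025; Høgsgaard, 2026). Often, however, the data come from several sources, and the predictor must be accurate on an unknown mixture of them. How many examples does each source then have to supply?

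Cortes et al. (2021) proposed to weight each base predictor by the probability $\mathsf Q(l|x)$ of its domain. Their main theorem is a margin bound for these *Q-ensembles*, uniform over target mixtures. Other related work is discussed in Appendix A. Their analysis leaves several questions open.

First, how should the margin be measured? We show in Section 2 that the usual margin of a Q-ensemble is at most $1/p$ on average. The standard bounds for convex hulls therefore carry a factor of $p^2$ in the sample size. We assign a margin $\rho_l$ to each domain and obtain the effective dimension $p+\sum_l d_la_l^2/\rho_l^2$. Here $a_l$ is the weight of domain $l$ and $d_l$ is the complexity of its base class.

Second, can one ensemble overfit every source at once? The existing bound charges the full complexity to each source. In Section 3 we show that the sources share it.

Finally, are the resulting rates optimal? Section 4 shows that they are. Section 5 draws the consequences for boosting.

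## 2 Learning scenario

The learner receives independent i.i.d. samples $S_k$ of size $m_k$ from distributions $\mathcal D_k$ over $\mathcal X\times\{-1,+1\}$, $k\in[p]$. Let $\widehat{\mathcal D}_k$ be the empirical distributions. For $\lambda$ in the simplex $\Delta$, write $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ and $\overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k$. The letters $c,C$ denote positive universal constants that may change between occurrences. We adopt the usual measurability conventions.

Domain $l$ has a base class $\mathcal H_l$ of functions from $\mathcal X$ to $[-1,1]$. The domain classifier $\mathsf Q(\cdot|x)\in\Delta$ is arbitrary, but fixed independently of the samples. We call it the *posterior* when $\mathsf Q(l|\cdot)$ is the density of the input marginal of $\mathcal D_l$ with respect to that of $\sum_k\mathcal D_k$. A Q-ensemble is a function

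$$f=\sum_{l=1}^p a_l\,\mathsf Q(l|\cdot)\,f_l,\qquad a\in\Delta,\quad f_l\in\operatorname{conv}(\mathcal H_l).$$

Let $\mathcal L(\mathcal D,f)=\Pr_{\mathcal D}[yf(x)\le0]$ and $\mathcal L_\rho(\mathcal D,f)=\Pr_{\mathcal D}[yf(x)\le\rho]$. Let $\mathfrak R_{m}(\mathcal H)=\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_{i\le m}\sigma_ih(x_i)$ be the Rademacher complexity. Theorem 1 of Cortes et al. (2021) asserts that, for fixed $\rho>0$, with probability at least $1-\delta$, all $f$ and $\lambda$ satisfy

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac2\rho\max_l\mathfrak R_{m_k}(\mathcal H_l)+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].\tag{1}$$

The proof bounds the Rademacher complexity of a union by the largest complexity of its members, which omits the cost of choosing among them.

**Proposition 1.** *There is an instance, with $\mathsf Q$ the posterior and $\delta=1/2$, on which (1) fails with probability one. The bound holds once $\sqrt{2\log(p)/m_k}$ is added to $\max_l\mathfrak R_{m_k}(\mathcal H_l)$.*

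We always compare with the corrected bound. Its larger loss is hidden in the factor $1/\rho$.

**Proposition 2.** *If $\mathsf Q$ is the posterior and $\lambda$ is uniform, then every Q-ensemble satisfies $\mathcal L_\rho(\mathcal D_\lambda,f)\ge1-1/(p\rho)$.*

Both proofs are in Appendix B. Useful margins are thus of order at most $1/p$, even when every base predictor is perfect.

For a *margin vector* $\boldsymbol\rho\in(0,\infty)^p$, we define

$$\boldsymbol\rho(x)=\sum_l\rho_l\,\mathsf Q(l|x),\qquad\mathcal L_{\boldsymbol\rho}(\mathcal D,f)=\Pr_{\mathcal D}\big[yf(x)\le\boldsymbol\rho(x)\big].$$

A constant vector gives back $\mathcal L_\rho$. The choice $\rho_l=\theta a_l$ asks for a fraction $\theta$ of the weight that actually votes at $x$.

We measure the complexity of $\mathcal H_l$ by a number $d_l\ge1$ such that, for all $n$ and all $x_1,\dots,x_n$, repetitions allowed,

$$\mathbb E_\sigma\sup_{h\in\mathcal H_l}\Big|\sum_{i=1}^n\sigma_ih(x_i)\Big|\le\sqrt{d_ln}.\tag{2}$$

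For finite classes, the setting of Cortes et al., Massart's lemma gives $d_l=2\log(2|\mathcal H_l|)$. For binary classes, $d_l$ can be taken of the order of the VC-dimension.

## 3 Theoretical analysis

Define the effective dimension of $(f,\boldsymbol\rho)$ and its gap on source $k$ by

$$D=p+\sum_{l=1}^p\frac{d_la_l^2}{\rho_l^2},\qquad g_k=\big(\mathcal L(\mathcal D_k,f)-\mathcal L_{\boldsymbol\rho}(\widehat{\mathcal D}_k,f)\big)_+.$$

**Theorem 1.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, all Q-ensembles $f$, all margin vectors $\boldsymbol\rho$ and all $t\in(0,1]$ satisfy*

$$\sum_{k=1}^p\frac{m_k\,g_k^2}{\mathcal L(\mathcal D_k,f)+t}\le C\Big(D\log\frac et+\log\frac1\delta\Big).\tag{3}$$

The left side sums over the sources, while $D$ is paid only once. Uniformity over the margins costs no $\log\log(1/\rho)$ term. To pass to mixtures, define two effective sample sizes:

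$$m_\lambda=\Big(\sum_k\frac{\lambda_k^2}{m_k}\Big)^{-1},\qquad n_\lambda=\min_k\frac{m_k}{\lambda_k}.$$

**Corollary 1.** *On the event of Theorem 1, the following hold for all $f$, $\boldsymbol\rho$ and $\lambda\in\Delta$, with $\widehat L=\mathcal L_{\boldsymbol\rho}(\overline{\mathcal D}_\lambda,f)$. For any $\tau\in(0,1]$ with $\max_k\mathcal L(\mathcal D_k,f)\le\tau$, and in particular for $\tau=1$,*

$$\mathcal L(\mathcal D_\lambda,f)\le\widehat L+C\sqrt{\frac{\tau\big(D\log\frac e\tau+\log\frac1\delta\big)}{m_\lambda}}.\tag{4}$$

*Moreover, with $0\log(e/0)=0$,*

$$\mathcal L(\mathcal D_\lambda,f)\le\widehat L+C\sqrt{\frac{\widehat L\big(D\log\frac e{\widehat L}+\log\frac1\delta\big)}{n_\lambda}}+C\,\frac{D\log\big(e+\frac{n_\lambda}D\big)+\log\frac1\delta}{n_\lambda}.\tag{5}$$

Table 1 compares the guarantees for balanced ensembles. These have $a_l=1/p$ and, in line with Proposition 2, $\rho=\theta/p$. Every row uses the same margin loss.

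**Table 1.** Order of the sample size per source that certifies a gap of $\epsilon$, for $d_l=d\ge\log p$, $\mathfrak R_m(\mathcal H_l)\asymp\sqrt{d/m}$ and constant $\delta$. Multiply each entry by $d/\theta^2$.

| Guarantee | Worst mixture | Mixtures with all $\lambda_k\le2/p$ |
|---|---|---|
| Bound (1), corrected | $p^2/\epsilon^2$ | $p^2/\epsilon^2$ |
| Theorem 2 of Cortes et al., one fixed $\lambda$ | $p^2/\epsilon^2$ | $p/\epsilon^2$ |
| **Bound (4)** | $p/\epsilon^2$ | $1/\epsilon^2$ |
| Tight single-source rate on each source, $\widehat L=0$ | $p^2\log(1/\epsilon)/\epsilon$ | $p^2\log(1/\epsilon)/\epsilon$ |
| **Bound (5)**, $\widehat L=0$ | $p\log(1/\epsilon)/\epsilon$ | $\log(1/\epsilon)/\epsilon$ |

Our constants are not optimized. Also, (2) is uniform over the inputs, so the corrected bound (1) can be smaller when $\mathfrak R_m(\mathcal H_l)$ is far below $\sqrt{d_l/m}$. For binary classes closed under negation, however, Khintchine's inequality gives $\mathfrak R_m\ge1/\sqrt{2m}$. For such classes and fixed $d$, the gain in $p$ holds under every distribution.

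The additive term $p$ can be reduced when few domains carry weight. The next result contains Theorem 1 as the case $I=K=[p]$.

**Theorem 2.** *With probability at least $1-\delta$, the following holds for all $f$, $\boldsymbol\rho$ and $t\in(0,1]$. Let $K\subseteq[p]$ be nonempty. Let $I\subseteq[p]$ be such that, outside $I$, the margins $\rho_l$ are all equal and $a_l\le\rho_l/100$. Then*

$$\sum_{k\in K}\frac{m_kg_k^2}{\mathcal L(\mathcal D_k,f)+t}\le C\left[\Big(|K|+|I|+\sum_{l\in I}\frac{d_la_l^2}{\rho_l^2}\Big)\log\frac et+\log\frac{\binom p{|I|}\binom p{|K|}}\delta\right].$$

For a scalar margin $\rho\le1$, take $K=\{k\}$, $t=1$ and $I=\{l:a_l>\rho/100\}$, so that $|I|\le100/\rho$. This gives a bound of the same shape as (1):

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+C\sum_k\frac{\lambda_k}{\sqrt{m_k}}\sqrt{\frac{\sum_ld_la_l^2}{\rho^2}+\min\Big\{p,\frac{\log(ep)}\rho\Big\}+\log\frac1\delta}.$$

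The corrected bound (1), combined with (2), has $(\max_ld_l+\log p)/\rho^2$ in place of the first two terms under the root. Up to constants, ours is therefore at least as strong for every weight vector $a$.

The proofs rest on two lemmas. A *partial concept* is a function with values in $\{0,1,*\}$. A class of partial concepts shatters a set if it realizes every $\{0,1\}$-pattern on it, and its VC-dimension is defined accordingly. Let $\varphi_{f,\boldsymbol\rho}(x,y)$ equal $1$ if $yf(x)\le0$, $0$ if $yf(x)>\boldsymbol\rho(x)$, and $*$ otherwise. Scaling $a$ and $\boldsymbol\rho$ together leaves it unchanged, so the normalization of $a$ plays no role.

**Lemma 1.** *Let $\nu_1,\dots,\nu_p$ be positive integers. The class of all $\varphi_{f,\boldsymbol\rho}$ with $a_l/\rho_l\le\nu_l/100$ for every $l$ has VC-dimension at most $CD_\nu$, where $D_\nu=p+\sum_{l:\nu_l\ge2}d_l\nu_l^2$. Condition (2) is not required of the classes with $\nu_l=1$.*

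**Lemma 2.** *Let $\mathcal C$ be a class of partial concepts of VC-dimension at most $V$. For $\varphi\in\mathcal C$, put $L_k=\mathcal D_k(\varphi=1)$ and $\widehat L_k=\widehat{\mathcal D}_k(\varphi\ne0)$. With probability at least $1-\delta$, all $\varphi\in\mathcal C$ and $t\in(0,1]$ satisfy*

$$\sum_{k=1}^p\frac{m_k(L_k-\widehat L_k)_+^2}{L_k+t}\le C\Big((V+p)\log\frac et+\log\frac1\delta\Big).$$

For fixed $a$ and $\boldsymbol\rho$, a dimension bound of this form follows from the Cauchy–Schwarz inequality. The difficulty in Lemma 1 is that $\boldsymbol\rho$ ranges over an unbounded set and changes which domain decides each point. The difficulty in Lemma 2 is that the sources have unrelated sample sizes and error rates. The lemmas are proved in Appendices C and D, and the theorems and corollary in Appendix E.

## 4 Lower bounds

One might hope that, when $\mathsf Q$ is the posterior, each source pays only for its own base class. This is not so: the total dimension can be directed at any chosen mixture.

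**Theorem 3.** *Let $p\ge1$, $d_l\ge1$, $\theta_l\in(0,1/9]$ and $D=p+\sum_ld_l/\theta_l^2$. In each case below, there exist sources with posterior $\mathsf Q$, finite base classes satisfying (2), and weights $a$ such that the stated inequality holds for $\rho_l=\theta_la_l$. The suprema are over Q-ensembles with weights $a$.*

1. *For any $\lambda\in\Delta$, $\tau\in(0,1]$ and sample sizes $m_k\ge CD\log(e/\tau)/\tau$,*
$$\mathbb E\sup\Big\{\mathcal L(\mathcal D_\lambda,f)-\mathcal L_{\boldsymbol\rho}(\overline{\mathcal D}_\lambda,f):\max_k\mathcal L(\mathcal D_k,f)\le\tau\Big\}\ge c\sqrt{\frac{\tau D\log(e/\tau)}{m_\lambda}}.$$

2. *If $d_l$, $\theta_l$ and $m_k$ do not depend on their index, $\lambda$ is uniform on a subset of the sources, and $n_\lambda\ge D$, then*
$$\mathbb E\sup\Big\{\mathcal L(\mathcal D_\lambda,f):\max_k\mathcal L_{\boldsymbol\rho}(\widehat{\mathcal D}_k,f)=0\Big\}\ge c\,\frac{D\log(e+n_\lambda/D)}{n_\lambda}.$$

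The proof is in Appendix F. After integration over $\delta$, bound (4) matches the first statement, and bound (5) with $\widehat L=0$ matches the second. In these ranges, neither the dimension nor the logarithms can be improved. When $d_l$ and $\theta_l$ are constant, the construction is balanced and uses a scalar margin. In particular, the factor $p$ that remains in Table 1 for the worst mixture is necessary.

## 5 Application to boosting

Suppose that each domain has a predictor $f_l^*\in\operatorname{conv}(\mathcal H_l)$ with $yf_l^*(x)\ge\gamma>0$ whenever $\mathsf Q(l|x)>0$, almost surely under every source. For the posterior and a common labeling function, this is the margin form of weak learnability on the support of each domain. The linear constraints

$$f_l\in\operatorname{conv}(\mathcal H_l),\qquad y\sum_l\mathsf Q(l|x)f_l(x)\ge\gamma\quad\text{for all training points }(x,y)$$

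are then feasible. Any solution defines a balanced Q-ensemble $f$ with zero margin loss at $\rho=\gamma/(2p)$. Its effective dimension is at most $5D_\gamma$, where $D_\gamma=\sum_ld_l/\gamma^2$. By (5), with probability at least $1-\delta$,

$$\mathcal L(\mathcal D_\lambda,f)\le C\,\frac{D_\gamma\log(e+n_\lambda/D_\gamma)+\log(1/\delta)}{n_\lambda}\qquad\text{for all }\lambda\in\Delta.$$

For near-uniform mixtures and $d_l=d$, each source thus needs only as many examples as AdaBoost needs on a single source (Høgsgaard, 2026), whatever the number of sources and their overlap.

## 6 Conclusion

We gave a margin bound for Q-ensembles in which the sources share one effective dimension, together with matching lower bounds. The form of $D$ suggests regularizing by $\sum_ld_la_l^2$, a weighted sum of squared per-domain $\ell_1$-norms, in place of the global $\ell_1$-norm. Like (1), our results require $\mathsf Q$ to be independent of the training sample. The lower bounds concern uniform guarantees and do not exclude better rates for particular algorithms.

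## References

- Akretche, LeBlanc, Marchand (2024). Tighter risk bounds for mixtures of experts. arXiv:2410.10397.
- Alon, Hanneke, Holzman, Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Alon, Hanneke, Moran, Waknine (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- Ashkezari, Ben-David (2026). Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339.
- Azran, Meir (2004). Data dependent risk bounds for hierarchical mixture of experts classifiers. *COLT*.
- Ben-David, Blitzer, Crammer, Kulesza, Pereira, Vaughan (2010). A theory of learning from different domains. *Machine Learning*.
- Cao, Wei, Gaidon, Aréchiga, Ma (2019). Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*.
- Cortes, Mohri, Storcheus, Suresh (2021). Boosting with multiple sources. *NeurIPS*.
- Cortes, Mohri, Syed (2014). Deep boosting. *ICML*.
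- da Cunha, Larsen, Zou (2026). Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.
- Develin, Sturmfels (2004). Tropical convexity. *Documenta Mathematica*.
- Dudley (1978). Central limit theorems for empirical measures. *Annals of Probability*.
- Gao, Zhou (2013). On the doubt about margin explanation of boosting. *Artificial Intelligence*.
- Ghosh, Nguyen, Rinaldo (2026). Sparsity saves compute, not samples. arXiv:2610.15039.
- Grønlund, Kamma, Larsen (2020). Margins are insufficient for explaining gradient boosting. *NeurIPS*.
- Haussler, Littlestone, Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- Høgsgaard (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.
- Høgsgaard, Larsen (2025). Improved margin generalization bounds for voting classifiers. *COLT*.
- Joag-Dev, Proschan (1983). Negative association of random variables with applications. *Annals of Statistics*.
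- Klein, Young (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*.
- Koltchinskii, Panchenko (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*.
- Larsen, Schalburg (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.
- Livni, Singla (2026). Adversarial online classification with a preview. arXiv:2608.29503.
- Long (2001). On agnostic learning with {0,∗,1}-valued and real-valued hypotheses. *COLT*.
- Mansour, Mohri, Rostamizadeh (2008). Domain adaptation with multiple sources. *NIPS*.
- Maurer, Pontil, Romera-Paredes (2014). An inequality with applications to structured sparsity and multitask dictionary learning. *COLT*.
- Mohri, Sivek, Suresh (2019). Agnostic federated learning. *ICML*.
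- Schapire, Freund, Bartlett, Lee (1998). Boosting the margin. *Annals of Statistics*.
- Zakerinia, Lampert (2025). Fast rate bounds for multi-task and meta-learning with different sample sizes.
- Zou (2026). The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

## A Previous work: more detailed discussion

For one source, first-order margin bounds were proved by Gao and Zhou (2013) and improved by Høgsgaard and Larsen (2025). Larsen and Schalburg (2025) obtained the tight bound for finite classes, which has the form of (5) with $p=1$. Høgsgaard (2026) obtained it for VC classes at zero margin loss. These results concern binary voters. Even if they are extended to the voters $\mathsf Q(l|\cdot)h$, as Table 1 grants, they use the dimension $d/\rho^2$. Da Cunha et al. (2026) analyze single-source boosting through a scale-sensitive dimension. Lemma 1 bounds such a dimension for Q-ensembles.

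With several sources, the quantity $m_\lambda$ appears for a fixed mixture in Ben-David et al. (2010), and for covers of the set of mixtures in Mohri et al. (2019) and Cortes et al. (2021). Zakerinia and Lampert (2025) bound a sum of per-task deviations by one PAC-Bayesian complexity term, for randomized predictors. The ratio $f(x)/\sum_la_l\mathsf Q(l|x)$ is the distribution-weighted rule of Mansour et al. (2008). Class-dependent margins were used by Cao et al. (2019).

Cortes et al. (2014) bound ensembles over several families by a weighted average of their complexities, together with a $\log p$ term. The correction in Proposition 1 is a known inequality for unions (Maurer et al., 2014). Mixtures of experts are analyzed by Azran and Meir (2004), Akretche et al. (2024) and Ghosh et al. (2026). The last of these also covers gates and experts separately, for parametric classes.

Partial concepts, and the use of one-inclusion prediction for them, go back to Long (2001) and Alon et al. (2021). Alon et al. (2026) and Zou (2026) use chaining to remove logarithms from global, single-source bounds. Related devices appear in online learning: Livni and Singla (2026) run one-inclusion predictors on refined subsamples, and Ashkezari and Ben-David (2026) chain one-sided covers. Appendix D belongs to this line of work and adds a separate sampling rate and stopping rule for each source.

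Our lower bound places errors on rarely sampled points, as in Grønlund et al. (2020). The added ingredient is the overlap pattern that moves capacity from one domain to another.

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $p=41$, $m_k=20$, $\rho=1/25$ and $\mathcal X=\{x_2,\dots,x_{41}\}$, with all labels $+1$. Let $\mathcal D_1$ be uniform and $\mathcal H_1=\{-1\}$. For $l\ge2$, let $\mathcal D_l$ be the point mass at $x_l$ and $\mathcal H_l=\{+1\}$. Then $\mathsf Q(1|x_l)=1/41$ and $\mathsf Q(l|x_l)=40/41$, and all Rademacher complexities vanish.

Let $a$ be uniform on $\{1\}\cup\{l:x_l\in S_1\}$. On $S_1$ we have $f\ge39/(41\cdot21)>\rho$, and elsewhere $f<0$. For $\lambda=(1,0,\dots,0)$, the left side of (1) is at least $1/2$. The right side is $\sqrt{\log(82)/40}<0.34$.

For the correction, let $Z_l=\frac1m\sup_{h\in\mathcal H_l}\sum_i\sigma_i\mathsf Q(l|x_i)h(x_i)$. By contraction, $\mathbb EZ_l\le\mathfrak R_m(\mathcal H_l)$. By bounded differences, $Z_l$ is sub-Gaussian with variance proxy $1/m$. The class of Q-ensembles therefore has Rademacher complexity

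$$\mathbb E\max_lZ_l\le\max_l\mathfrak R_m(\mathcal H_l)+\sqrt{2\log(p)/m}.$$

Apply the standard margin bound to each source with confidence $\delta/p$, and average with weights $\lambda_k$. ∎

*Proof of Proposition 2.* Under the uniform mixture, $\mathbb E\,\mathsf Q(l|x)=1/p$ for every $l$. Hence $\mathbb E|f(x)|\le1/p$, and Markov's inequality gives the claim. ∎

## C Proof of Lemma 1

Let $(Q_{il})$ be an $n\times p$ matrix with positive entries. For nonempty $G\subseteq[p]$, let $P_i^G(\boldsymbol\rho)$ be the probability vector on $G$ proportional to $(\rho_lQ_{il})_{l\in G}$. The next lemma combines Dudley's (1978) sampling argument with the cell count for tropical hyperplane arrangements (Develin and Sturmfels, 2004).

**Lemma 3.** *For $\eta\in(0,1]$, the set of matrices $P^G(\boldsymbol\rho)$ has an $\eta$-net of size at most $\exp(C|G|\log(e/\eta))$ in the metric $\frac1n\sum_i\|P_i-P_i'\|_1$.*

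*Proof.* Take $N\ge2$ margin vectors whose matrices are pairwise more than $\eta$ apart. A trial consists of a uniform row $i$ and independent standard exponential variables $(\xi_l)_{l\in G}$. Its winner under $\boldsymbol\rho$ is the index maximizing $\rho_l\zeta_l$, where $\zeta_l=Q_{il}/\xi_l$. The winner is almost surely unique and, given $i$, has law $P_i^G(\boldsymbol\rho)$. Two of our vectors thus have different winners with probability at least $\eta/2$. By a union bound, there are $s=\lceil4\log(N)/\eta\rceil$ trials on which all $N$ sequences of winners differ.

Suppose that two of these sequences, $(l_r)$ and $(l_r')$, contain each index equally often. Then $\prod_r\rho_{l_r}=\prod_r\rho_{l_r'}$ for every $\boldsymbol\rho$. Optimality of the first sequence gives $\prod_r\zeta_{r,l_r}>\prod_r\zeta_{r,l_r'}$, and optimality of the second gives the reverse. So the count vectors all differ, and

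$$N\le\binom{s+|G|}{|G|}\le\big(e(1+s/|G|)\big)^{|G|}.$$

For $z=\log(N)/|G|$ this yields $z\le\log(e(2+4z/\eta))$, hence $z\le C\log(e/\eta)$. A maximal separated set is a net. ∎

*Proof of Lemma 1.* Put $\kappa=1/100$ and $\mathcal U_l=\kappa\nu_l\operatorname{conv}(\mathcal H_l\cup\{0\})$. Suppose that $n\ge p$ points $(x_i,y_i)$ are shattered, and let $Q_{il}=\mathsf Q(l|x_i)$. With $u_l=(a_l/\rho_l)f_l\in\mathcal U_l$ and $P=P^{[p]}(\boldsymbol\rho)$, the normalized score $y_if(x_i)/\boldsymbol\rho(x_i)$ equals

$$F_i=y_i\sum_lP_{il}\,u_l(x_i).$$

Every $\sigma\in\{\pm1\}^n$ has a witness $(\boldsymbol\rho,u)$ with $\sigma_i(F_i-\frac12)\ge\frac12$ for all $i$. There are finitely many witnesses, so we may perturb $Q$ to have positive entries while keeping

$$\sigma_i\big(F_i-\tfrac12\big)>\tfrac25=40\kappa.\tag{6}$$

Fix a witness. We approximate it by objects from families that do not depend on $\sigma$, and then count those objects.

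**Step 1: gates.** Let $G_j=\{l:\nu_l\ge2^j\}$ for $j\ge0$. Then $G_0=[p]$ and $|G_j|\le4^{-j}D_\nu$. For each nonempty $G_j$, choose $B^j$ within distance $\kappa8^{-j}$ of $P^{G_j}(\boldsymbol\rho)$ from the net of Lemma 3. The logarithm of the number of choices is at most $C\sum_j(j+1)|G_j|\le CD_\nu$.

Call row $i$ *good* if $\|P_i^{G_j}-B_i^j\|_1\le4^{-j}$ for all such $j$. By Markov's inequality, at most $\sum_j\kappa2^{-j}n\le2\kappa n$ rows are not good.

**Step 2: an envelope.** Define

$$\beta_{i,0}=1,\qquad\beta_{i,j+1}=\beta_{i,j}\big(B_i^j(G_{j+1})+4^{-j}\big),\qquad U_{il}=\beta_{i,j}B^j_{il}\quad(l\in G_j\setminus G_{j+1}).$$

The matrix $U$ depends only on the $B^j$. The quantity $\beta_{i,j}+\sum_{l\notin G_j}U_{il}$ starts at $1$ and grows by $4^{-j}\beta_{i,j}$ at step $j$. Hence $\sum_lU_{il}\le\prod_j(1+4^{-j})<4$.

On a good row, $P_i(G_j)=\prod_{r<j}P_i^{G_r}(G_{r+1})\le\beta_{i,j}$. For $l\in G_j\setminus G_{j+1}$, it follows that

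$$P_{il}=P_i(G_j)P^{G_j}_{il}\le U_{il}+\big|P^{G_j}_{il}-B^j_{il}\big|.\tag{7}$$

**Step 3: base predictors.** Let $\mu$ be a probability vector on the rows. Apply (2) with $x_i$ repeated $\lfloor N\mu_i\rfloor$ times, and let $N\to\infty$. The central limit theorem and Fatou's lemma give, for independent standard Gaussian variables $\gamma_i$,

$$\mathbb E\sup_{u\in\mathcal U_l}\sum_i\gamma_i\sqrt{\mu_i}\,u(x_i)\le\kappa\nu_l\sqrt{d_l}.$$

Sudakov's inequality states that a set of Gaussian width $w$ has a Euclidean $\kappa$-net of log-size at most $Cw^2/\kappa^2$. Thus $\mathcal U_l$ has a $\kappa$-net in $L_2(\mu)$ of log-size at most $Cd_l\nu_l^2$.

For $\nu_l\ge2$, let $\hat u_l$ be the point nearest to $u_l$ in this net, with $\mu$ proportional to column $l$ of $U$. For $\nu_l=1$, let $\hat u_l=0$. In both cases, $e_{il}=|u_l(x_i)-\hat u_l(x_i)|$ satisfies $\sum_iU_{il}e_{il}\le\kappa\sum_iU_{il}$. Summing over $l$ gives $\sum_{i,l}U_{il}e_{il}\le4\kappa n$. So all but $n/8$ rows have $\sum_lU_{il}e_{il}\le32\kappa$.

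Also, $e_{il}\le2\kappa\nu_l\le\kappa2^{j+2}$ for $l\in G_j\setminus G_{j+1}$. By (7), at least $3n/4$ rows therefore satisfy

$$\sum_lP_{il}e_{il}\le32\kappa+\sum_j4^{-j}\kappa2^{j+2}\le40\kappa.$$

**Step 4: counting.** On these rows, (6) shows that $\sigma_i$ is the sign of

$$\sum_l\rho_lQ_{il}\big(y_i\hat u_l(x_i)-\tfrac12\big).$$

There are at most $e^{CD_\nu}$ choices of $\hat u$. For each of them, the expression is linear in $\boldsymbol\rho\in\mathbb R^p$, so Sauer's lemma allows at most $(en/p)^p$ patterns of positive rows. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. These balls cover all $\sigma$, so

$$n/8\le CD_\nu+p\log(en/p)\le CD_\nu+n/16+Cp.$$

Hence $n\le CD_\nu$. ∎

## D Proof of Lemma 2

We first prove a symmetrized statement. For $\varphi\in\{0,1,*\}^n$ and $\sigma\in\{\pm1\}^n$, put

$$\chi_i=\mathbb I(\varphi_i=1)\ \text{ if }\sigma_i=+1,\qquad\chi_i=\mathbb I(\varphi_i\ne0)\ \text{ if }\sigma_i=-1.$$

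**Lemma 4.** *Let $\mathcal C\subseteq\{0,1,*\}^n$ have VC-dimension at most $V$. Partition $[n]$ into $p$ parts, let $w\in[0,\infty)^n$ be constant on each part, and put $W=\sum_iw_i^2$. Fix $R>0$. With probability at least $1-\delta$ over uniform $\sigma$, every $\varphi\in\mathcal C$ with $\sum_iw_i^2\chi_i\le R$ satisfies*

$$\sum_iw_i\sigma_i\chi_i\le C\sqrt{R\big((V+p)\log(e+W/R)+\log(1/\delta)\big)}.$$

*Proof.* Replace $V$ by $\lceil V\rceil+p$, so that $V\ge p$. Write $\omega(A)=\sum_{i\in A}w_i^2$, $R_j=4^{-j}R$ and $r_j=64V/R_j$.

The one-inclusion graph of a binary class of VC-dimension at most $V$ has an orientation with out-degree at most $V$ (Haussler et al., 1994). For each $U\subseteq[n]$, apply this to the patterns on $U$ that contain no $*$. We obtain a prediction rule $\mathcal A$ with the following property: if $\varphi\in\mathcal C$ has no $*$ on $U$, then $\mathcal A(\varphi|_{U\setminus\{i\}},i)\ne\varphi_i$ for at most $V$ indices $i\in U$. Define $\mathcal A$ arbitrarily on other inputs.

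For each $j\ge0$, draw $j+2$ *candidate sets*, each containing every $i$ independently with probability $\pi_i=\min\{1,r_jw_i^2\}$. All these sets are independent of each other and of $\sigma$.

**Step 1: a chain of approximations.** Fix $\sigma$ and $\varphi$ with $\sum_iw_i^2\chi_i\le R$. Let $G=\{i:\chi_i=\mathbb I(\sigma_i=+1)\}$. On $G$ we have $\varphi_i=\chi_i$. For a bit $b\ne\chi_i$, the quantity $\sigma_i(\chi_i-b)$ is $+1$ if $i\in G$ and $-1$ otherwise.

We construct decreasing sets $A_j$ and vectors $b^j\in\{0,1\}^{A_j}$ such that

$$M_j=\{i\in A_j:b_i^j\ne\chi_i\}\quad\text{satisfies}\quad\omega(M_j)\le R_j.$$

Start with $A_0=[n]$ and $b^0=0$. For a candidate $T$ at level $j$, let

$$U=T\cap A_j\cap G,\qquad A'=A_j\setminus T,\qquad b_i'=\mathcal A(\varphi|_U,i)\quad(i\in A'),$$

and let $E=\{i\in A'\cap G:b_i'\ne\chi_i\}$.

For $i\in A_j\cap G$, the event $\mathcal A(\varphi|_{U\setminus\{i\}},i)\ne\varphi_i$ is independent of whether $i\in T$. If its probability is $q_i$, the property of $\mathcal A$ gives $\sum_i\pi_iq_i\le V$. Membership in $E$ requires this event, and it also requires $\pi_i<1$, in which case $\pi_i=r_jw_i^2$. Therefore

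$$\mathbb E\,\omega(E)\le V/r_j=R_j/64,\qquad\mathbb E|T\cap M_j|\le64V,\qquad\mathbb E|T|\le r_jW.$$

By Markov's inequality, with probability at least $1/2$,

$$\omega(E)\le R_j/8,\qquad|T\cap M_j|\le512V,\qquad|T|\le8r_jW.$$

Use the first candidate with these properties. One exists at every level with probability at least $1-\sum_j2^{-j-2}=1/2$.

Let $A_k'$ be the intersection of $A'$ with part $k$. Let $e_k$ and $o_k$ count the indices of $A_k'$ with $b_i'\ne\chi_i$ that lie inside and outside $G$, respectively. *Keep* part $k$ if $o_k\le e_k$. Let $A_{j+1}$ be the union of the kept sets $A_k'$, and let $b^{j+1}=b'$ there. Then $\omega(M_{j+1})\le2\omega(E)\le R_{j+1}$, as required.

**Step 2: the cost of one level.** Let $\mu_j=\sum_{i\in A_j}w_i\sigma_i(\chi_i-b_i^j)$. We must bound $\mu_0$, and we know that $|\mu_j|\le\sqrt{nR_j}\to0$. Let $\bar w_k$ be the weight on part $k$, and set

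$$h_k=|M_j\cap A_k'|,\qquad u_k=\sum_{i\in A_k'}\sigma_i(\chi_i-b_i^j),\qquad Y_k=\sum_{i\in A_k'}\sigma_i(b_i'-b_i^j)=u_k-e_k+o_k.$$

Then $|u_k|\le h_k$ and $\mu_{j+1}=\sum_k\bar w_k(e_k-o_k)_+$. The sum $Y_k$ has $n_k\le h_k+e_k+o_k$ nonzero terms. Put $X_k=|Y_k|/\sqrt{n_k}$, with $0/0=0$. We claim that

$$u_k-(e_k-o_k)_+=\min\{u_k,Y_k\}\le X_k\sqrt{3(h_k+e_k)}.$$

If $o_k\le2(h_k+e_k)$, the right side is at least $Y_k$. Otherwise $Y_k\ge o_k/2$ and $n_k\le3o_k/2$. Then $X_k^2\ge o_k/6\ge(h_k+e_k)/3$, and the right side is at least $h_k\ge u_k$. This proves the claim.

Since $\sum_k\bar w_k^2(h_k+e_k)\le9R_j/8$, the Cauchy–Schwarz inequality gives

$$\mu_j-\mu_{j+1}\le\sum_{i\in T\cap M_j}w_i+\sum_k\bar w_kX_k\sqrt{3(h_k+e_k)}\le\sqrt{R_j}\Big(\sqrt{512V}+2\|X\|_2\Big).\tag{8}$$

**Step 3: a union bound over chains.** Condition on all candidate sets. A *code* of depth $j$ lists three items for each level $s\le j$:

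- a candidate $T$ with $|T|\le8r_sW$;
- a subset of $T$ of size at most $512V$, standing for $T\cap M_s$;
- a set of kept parts.

Level $s$ offers at most $(s+2)\,\big(e(1+4^sW/R)\big)^{512V}\,2^p$ choices. With $\ell=\log(e+W/R)$, there are therefore at most $\exp(CV(j+1)^2\ell)$ codes of depth $j$.

A code is decoded level by level. Flipping $b^s$ on the listed subset gives $\chi$ on $T\cap A_s$. The signs on $T$ then give $U$ and its labels, hence $b'$. The kept parts give $A_{s+1}$. This procedure is defined for every code, and it reproduces the chain of Step 1 from that chain's code.

Decoding reads $\sigma$ only on the listed candidates, which are disjoint from the final set $A'$. Fix a code and condition on those signs. The variables $Y_k$ at level $j$ are then independent Rademacher sums, so $\mathbb E\exp(\|X\|_2^2/4)\le2^{p/2}$. By Markov's inequality and a union bound, the following event $\mathcal E$ has probability at least $1-\delta/2$: for all $j$ and all codes of depth $j$,

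$$\|X\|_2^2\le C\big(V(j+1)^2\ell+\log(1/\delta)\big).$$

If $\mathcal E$ holds and the chain exists, summing (8) over $j$ gives the stated bound, because $\sqrt{R_j}=2^{-j}\sqrt R$. Now, for each $\sigma$ at which that bound fails, fix a violating $\varphi$. Its chain exists with probability at least $1/2$ over the candidates, and then $\mathcal E$ fails. Such $\sigma$ therefore have probability at most $2\Pr[\mathcal E^c]\le\delta$. ∎

*Proof of Lemma 2.* Fix $t$ and let $\psi(u,v)=(u-v)_+^2/(u+t)$. Draw an independent ghost sample of size $m_k$ from each source, and let $L_k'$ be the fraction of it on which $\varphi=1$. Put

$$\Gamma=\sum_km_k\psi(L_k,\widehat L_k),\qquad\Gamma'=\sum_km_k\psi(L_k',\widehat L_k).$$

Since $\psi(u,v)/4\le(\sqrt{u+t}-\sqrt{v+t})_+^2\le\psi(u,v)$, we have

$$\Gamma\le8\Gamma'+8\sum_km_k\psi(L_k,L_k').$$

For fixed $\varphi$, the last sum has expectation at most $p$, so it is at most $2p$ with probability at least $1/2$. Hence, for every $B$,

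$$\Pr\Big[\sup_\varphi\Gamma>8B+16p\Big]\le2\Pr\Big[\sup_\varphi\Gamma'>B\Big].\tag{9}$$

Pair each training point with a ghost point from the same source and condition on the pairs. Let a uniform sign $\sigma_i$ decide which member of pair $i$ is the ghost. Consider the weight vectors $w_k=\sqrt{j_k/(pm_k)}$, where the $j_k$ are nonnegative integers with $\sum_kj_k\le2p/t$. There are at most $(3e/t)^p$ of them, and each has $W\le2/t$.

For each such vector, apply Lemma 4 with $R=4$ twice: to the first members of the pairs with $\sigma$, and to the second members with $-\sigma$. With probability at least $1-\delta/2$, all these $w$ and all $\varphi$ with $\sum_km_kw_k^2(L_k'+\widehat L_k)\le4$ satisfy

$$\sum_km_kw_k(L_k'-\widehat L_k)\le C\sqrt{(V+p)\log(e/t)+\log(1/\delta)}.\tag{10}$$

Given $\varphi$ with $\Gamma'>0$, set

$$w_k^*=\frac{(L_k'-\widehat L_k)_+}{(L_k'+t)\sqrt{\Gamma'}},\qquad j_k=\lceil pm_k(w_k^*)^2\rceil.$$

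Then $\sum_km_k(w_k^*)^2(L_k'+t)=1$. This gives $\sum_kj_k\le2p/t$ and $\sum_km_kw_k^2L_k'\le2$. Moreover, $w_k>0$ only if $\widehat L_k<L_k'$. So (10) applies, and since $w_k\ge w_k^*$, its left side is at least $\sqrt{\Gamma'}$. Together with (9), this proves the lemma for fixed $t$.

Finally, apply this result at $t=e^{-s}$ with confidence $\delta2^{-s-1}$, for $s=0,1,\dots$ Since $\Gamma$ is nonincreasing in $t$, the bound extends to all $t\in(0,1]$. ∎

## E Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorems 1 and 2.* Fix $I$, $K$ and positive integers $(\nu_l)_{l\in I}$. Consider all $(f,\boldsymbol\rho)$ that meet the condition of Theorem 2 outside $I$ and have $a_l/\rho_l\le\nu_l/100$ on $I$.

If $I\ne[p]$, let $\rho_0$ be the common margin outside $I$. Merge the domains outside $I$ into one, with

$$\mathsf Q(0|x)=\sum_{l\notin I}\mathsf Q(l|x),\qquad a_0=\frac{\rho_0}{100},\qquad f_0(x)=\frac{\sum_{l\notin I}a_l\mathsf Q(l|x)f_l(x)}{a_0\,\mathsf Q(0|x)},$$

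where $0/0=0$. This preserves $f$ and $\boldsymbol\rho(\cdot)$, and $|f_0|\le1$. By Lemma 1 with $\nu_0=1$, the corresponding partial concepts have VC-dimension at most

$$C\Big(1+|I|+\sum_{l\in I:\,\nu_l\ge2}d_l\nu_l^2\Big).$$

Apply Lemma 2 to this class and to the sources in $K$, with confidence

$$\delta\cdot2^{-1-|I|-|K|-\sum_{l\in I}\nu_l}\binom p{|I|}^{-1}\binom p{|K|}^{-1}.$$

These numbers sum to at most $\delta$ over all $(I,K,\nu)$. Given $(f,\boldsymbol\rho)$, choose $\nu_l=\max\{1,\lceil100a_l/\rho_l\rceil\}$. If $\nu_l\ge2$, then $\nu_l\le200a_l/\rho_l$. Both the VC-dimension and $\sum_{l\in I}\nu_l$ are therefore at most $C(1+|I|+\sum_{l\in I}d_la_l^2/\rho_l^2)$. This proves Theorem 2, and $I=K=[p]$ gives Theorem 1. ∎

*Proof of Corollary 1.* Let $B_t\ge D$ be the right side of (3), and let $\gamma_k$ be the $k$th term on the left. By the Cauchy–Schwarz inequality,

$$\mathcal L(\mathcal D_\lambda,f)-\widehat L\le\sum_k\lambda_kg_k\le\sqrt{B_t\sum_k\frac{\lambda_k^2\,(\mathcal L(\mathcal D_k,f)+t)}{m_k}}.$$

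Taking $t=\tau$ gives (4).

For (5), write $\widehat L_k=\mathcal L_{\boldsymbol\rho}(\widehat{\mathcal D}_k,f)$. We have $g_k^2\le\gamma_k(\widehat L_k+t+g_k)/m_k$, so $g_k\le\sqrt{\gamma_k(\widehat L_k+t)/m_k}+\gamma_k/m_k$. Since $\lambda_k/m_k\le1/n_\lambda$, the Cauchy–Schwarz inequality gives

$$\sum_k\lambda_kg_k\le\sqrt{B_t(\widehat L+t)/n_\lambda}+B_t/n_\lambda.$$

Take $t=\min\{1,\widehat L+D/n_\lambda\}$. The right side is then at most $\sqrt{2\widehat LB_t/n_\lambda}+2B_t/n_\lambda$. Use $\log(e/t)\le\log(e/\widehat L)$ in the first term and $\log(e/t)\le2\log(e+n_\lambda/D)$ in the second. ∎

## F Proof of Theorem 3

**The instance.** Let $v_l=2\lfloor d_l/(72\theta_l^2)\rfloor\ge2$ and $N=\sum_lv_l$, so that $D/144\le N\le D/36$. Put

$$\eta_k=m_\lambda\lambda_k^2/m_k,\qquad b_k=v_k/2+\lfloor\eta_kN/2\rfloor.$$

Since $\sum_k\eta_k=1$, we have $\sum_kb_k\le N$. Also $b_k\ge\max\{v_k,\eta_kN\}/2$.

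For each $k$, create $b_k$ disjoint blocks of $q$ points, where $q$ is chosen below, and call $k$ their *host*. Give each block an *owner* so that domain $l$ owns at most $v_l$ blocks. A point in a block with host $k$ and owner $l$ receives

- *host mass* $\dfrac1{4b_kq}$ under $\mathcal D_k$, and
- *owner mass* $\dfrac{v_k}{v_l}\cdot\dfrac1{4b_kq}\le\dfrac1{2v_lq}$ under $\mathcal D_l$.

The two masses add if $k=l$. Each source has total host mass $1/4$ and total owner mass at most $1/2$. It puts the remainder on a private point. All labels are $+1$, and $\mathsf Q$ is the posterior.

Let $\mathcal H_l=\{2\theta_l(1-2\cdot\mathbb I_J):|J|\le v_l\}$. Grouping repeated inputs and using the Cauchy–Schwarz inequality gives $\mathbb E\sup_J|\sum_i\sigma_i\mathbb I_J(x_i)|\le\sqrt{v_ln}$. The left side of (2) is therefore at most $6\theta_l\sqrt{v_ln}\le\sqrt{d_ln}$.

Take $a_l$ proportional to $v_l/\theta_l$, so that $\rho_l$ is proportional to $v_l$. On a block owned by $l$, the choice of masses gives $\rho_l\mathsf Q(l|x)\ge\boldsymbol\rho(x)/2$.

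Let $J$ contain at most one point of each block, and let $J_l$ be its part in the blocks owned by $l$. Set $f_l=2\theta_l(1-2\cdot\mathbb I_{J_l})$. Then $f(x)/\boldsymbol\rho(x)$ equals $2$ off $J$ and is at most $0$ on $J$. Both the error set and the margin-error set of $f$ are exactly $J$.

**Statement 1.** Take $q=\lceil\max\{1/\tau,e^{27}\}\rceil$. Every such $f$ has error at most $1/q\le\tau$ on each source. Tag each draw as a host, owner or private draw, according to the component of mass it comes from. In each block, put into $J$ a point with the fewest host draws.

In a block hosted by $k$, the number of host draws at each point is binomial with mean $\mu=m_k/(4b_kq)$. The assumption on $m_k$ gives $\mu\ge\log q$. We use the reverse Chernoff bound of Klein and Young (2015): a binomial variable $X$ with mean $\mu$ and success probability at most $1/2$ satisfies

$$\Pr[X\le(1-\epsilon)\mu]\ge e^{-9\epsilon^2\mu}\qquad\text{if }0<\epsilon\le\tfrac12\text{ and }\epsilon^2\mu\ge3.$$

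Each count is thus at most $\mu-\frac13\sqrt{\mu\log q}$ with probability at least $1/q$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all of them exceed a threshold is at most the product of the individual probabilities. The minimum count $Z$ in the block is therefore at most this value with probability at least $1-1/e$. Since $\mathbb E(Z-\mu)_+\le\sqrt\mu/2$ and $\log q\ge27$,

$$\mathbb E[\mu-Z]\ge\frac{1-1/e}3\sqrt{\mu\log q}-\frac{\sqrt\mu}2\ge\frac1{10}\sqrt{\mu\log q}.$$

Given the tags and the host draws, each owner draw falls in $J$ with probability $1/q$. Owner mass thus contributes equally to the true loss and to the expected empirical loss. It follows that

$$\mathbb E\big[\mathcal L(\mathcal D_k,f)-\mathcal L_{\boldsymbol\rho}(\widehat{\mathcal D}_k,f)\big]=\frac{b_k}{m_k}\mathbb E[\mu-Z]\ge\frac1{20}\sqrt{\frac{\eta_kN\log q}{2qm_k}}.$$

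Multiply by $\lambda_k$ and sum over $k$. The claim follows from $\sum_k\lambda_k\sqrt{\eta_k/m_k}=1/\sqrt{m_\lambda}$ and $(\log q)/q\ge c\,\tau\log(e/\tau)$.

**Statement 2.** Let $m_k=m$ and let $\lambda$ be uniform on $s$ sources, so that $n_\lambda=sm$. Each of these sources hosts the same number $b\in[N/(2s),N/s]$ of blocks. The ratio $m/b$ is at least $36$ and is within constant factors of $n_\lambda/D$. Let $q$ be the least integer with $q\log q\ge m/b$. Then $q\le C(m/b)/\log(m/b)$.

A point in one of these blocks has mass $1/(2bq)$, summed over all sources. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, the point is absent from every sample with probability at least $e^{-m/(bq)}\ge1/q$. Sums of independent multinomial vectors are again negatively associated. So each such block contains an absent point with probability at least $1-1/e$.

Let $J$ contain one absent point from each such block that has one. The resulting ensemble has zero margin loss on every sample. Its expected error on each of the $s$ sources is at least

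$$\frac{1-1/e}{4q}\ge c\,\frac{D\log(e+n_\lambda/D)}{n_\lambda}.\qquad∎$$
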